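\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fq}{\mathfrak q_N}
\newcommand{\fx}{\mathfrak x_N}
\newcommand{\ft}{\mathfrak t_N}
\newcommand{\fD}{\mathfrak D_N}
\newcommand{\fK}{\mathfrak K(\pi,\lambda)}
\newcommand{\bz}{\mathbf z}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
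\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Riemannian Sample-Average Approximation from a Heavy-Tailed Markov
Trajectory: Sharp Error Bounds, Least Favorable Chains, and Risk Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case finite-sample error of sample-average approximation
(SAA) on a compact Riemannian manifold, over all stationary Markov chains with a
given invariant law and $L^2$ contraction at most $\lambda$. The loss and its
derivatives need only integrable envelopes. Our error radius is the sum of a
Gaussian term, a truncation bias, and a term for excursions through rare states.
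For $\lambda\ge1/2$ and trajectories long enough for localization, it is attained
up to universal constants for every loss and every marginal law, in every
dimension. The least favorable chains come from a minimax argument and can be
worse than the refresh chain by an unbounded factor. For bounded losses, the
result removes the dimension from the error bound of Chang, Hu and Qiao and makes
their Hessian condition logarithmic in the dimension. We also obtain a bound led
by the long-run covariance, and expansions of parameter and excess risk for
nonsmooth losses with a square-integrable Lipschitz envelope.
\end{abstract}

\section{Introduction}\label{sec:intro}

A single pressure spike can rotate the leading subspace of a sensor stream. A spike
that decays slowly rotates it further, because every reading on the way back to
normal operation pulls in the same direction. Clipping the readings limits this
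effect, but it also changes the subspace being estimated. For unclipped data, the
accuracy of such a geometric summary depends jointly on how large the rare
observations are and on how they follow one another.

Sample-average approximation (SAA) estimates the minimizer $x^*$ of a population
loss by minimizing the average loss along a trajectory of length $N$.
\citet{chq} study it on a compact $m$-dimensional manifold, for a stationary Markov
chain with $L^2$ contraction $\lambda$. Write $n=N(1-\lambda)/(1+\lambda)$ for the
effective sample size. Their Theorem~3.1 bounds the sampling error, with
probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:old}
 \frac{K_1}{\lambda_*}\sqrt{\frac{m+\log(1/\delta)}{n}},
 \qquad\text{provided}\quad
 n\gtrsim\frac{K_2^2}{\lambda_*^2}\{m+\log(1/\delta)\}
\end{equation}
and a global localization condition holds. Here $K_1$ and $K_2$ are uniform bounds
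on the score and the Hessian, and $\lambda_*$ is the least eigenvalue of the
population Hessian. Their lower bound concerns one constructed model class. They
list heavy-tailed losses and nonstationary starts among the open problems.

For independent observations, \citet{ot} treat SAA with heavy tails, and
\citet[Theorem~5.23]{vdv} gives asymptotic normality under a square-integrable
Lipschitz envelope. For dependent geometric data, recent work on Fr\'echet means
includes central limit theorems \citep{abu} and finite-sample risk bounds
\citep{rs}. The tail of a sum of independent variables with arbitrary laws is
known up to constants \citep{hms}. That theory separates the summands at a
quantile, a device we also use.

For Markov chains, spectral methods give Hoeffding and Bernstein inequalities for
bounded scalar functions \citep{lez,lp,fjs,jsf,hl}, with extensions to matrices
\citep{nsw} and kernel embeddings \citep{kbvr}. Unbounded functions have been
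treated under regeneration or ergodicity conditions \citep{ada,dmns,pxz}, with
constants that involve more than $\lambda$. The closest result under contraction
alone is due to \citet{nrr}. For finite chains and $p\ge2$, they bound the $L^p$
norm of the average of a centered Hilbert-valued function $Y$ by
$C\sqrt{p/n}\,\|Y\|_p$. This is dimension-free, and it is optimal over the unit
ball of $L^p$. It need not be optimal for a given $Y$, however, and under $p$
moments it multiplies the leading rate $n^{-1/2}$ by $\delta^{-1/p}$. The question
we address is how large the SAA error can actually be when the loss, the marginal
law and the contraction are all prescribed.

We answer it with a single radius that serves as both an upper and a lower bound.
Call a state rare if its influence on the estimator is among the largest $1/n$
fraction. The remaining states produce a Gaussian term and a bias. The rare states
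produce a third term, given by a variational formula in which successive visits
become exponentially more expensive. A one-dimensional integral of the quantile
function bounds this term explicitly. The allowances for numerical error are the
same as those of \citet{chq}.

For the lower bound, the dual of the variational formula yields a chain that has
the prescribed marginal law and contraction and that passes through the most
damaging sequences of rare states. The usual extremal example is the refresh chain,
which repeats its state or draws a new one. It underlies the comparison argument of
\citet{lp} and the lower bounds of \citet{nrr} and \citet{chq}. We show that for a
prescribed marginal law it can miss the worst case by a factor
$\log\log(1/\delta)$.

Section~\ref{sec:method} describes the setting and the error radii.
Section~\ref{sec:theory} states the upper bound, the lower bound and the risk
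expansions, and Section~\ref{sec:discussion} discusses their scope. The proofs are
in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Methodology}\label{sec:method}

\subsection{Statistical setting}

Let $\M$ be a compact connected smooth Riemannian manifold of dimension $m\ge1$,
possibly with smooth boundary. It has distance $d$, diameter $D$, covering numbers
$\mathcal N(s)$, and entropy integral
$\cJ=\int_0^D\sqrt{\log\{2\mathcal N(s)\}}\,ds$. The observations
$\xi_1,\dots,\xi_N$ have marginal law $\pi$ on a standard Borel space $\Xi$. For a
function $h$ on $\Xi$, write $\pi h$ for its mean, $\|h\|_p$ for its $L^p(\pi)$
norm, and $\bar h=N^{-1}\sum_ih(\xi_i)$. Vector norms are denoted by $|\cdot|$ and
operator norms by $\|\cdot\|$. The letters $C,c$ denote positive universal
constants. A loss $\ell$ defines the objectives $f(x)=\pi\ell(x,\cdot)$ and
$L_N(x)=N^{-1}\sum_i\ell(x,\xi_i)$.

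\begin{assumption}\label{ass:global}
Each $\ell(x,\cdot)$ is integrable, and $|\ell(x,z)-\ell(y,z)|\le G(z)d(x,y)$ for
some $G\in L^1(\pi)$. The function $f$ has a unique minimizer $x^*$, which is an
interior point.
\end{assumption}

Let $\Pi h=\pi h$. For $\lambda\in[0,1)$, let $\fK$ be the set of Markov kernels
$\mathsf P$ with invariant law $\pi$ and
$\|\mathsf P-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le\lambda$. Put
\[
 \tau=\frac{1+\lambda}{1-\lambda},\qquad n=\frac N\tau,\qquad \theta=\frac1{2\tau}.
\]

\begin{assumption}\label{ass:chain}
The observations are a stationary Markov chain with kernel in $\fK$.
\end{assumption}

We take $\pi$ to be nonatomic. This can be arranged by attaching an independent
uniform mark to each observation, which changes neither the estimator nor the
contraction. If the original law has atoms, the kernels in our lower bound act on
the marked space.

Write $\Exp=\Exp_{x^*}$, let $\mathcal P_{x\to x^*}$ be parallel transport along the
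radial geodesic, and let $\zeta(z)=\grad\ell(x^*,z)$ be the score.

\begin{assumption}\label{ass:local}
Each $\ell(\cdot,z)$ is continuously differentiable on an open normal geodesic ball
$U\subset\operatorname{int}\M$ centered at $x^*$. There are an integrable
self-adjoint operator $A(z)$ on $T_{x^*}\M$ and an integrable $W(z)\ge0$ such that,
for every $x\in U$ with normal coordinate $v$,
\begin{equation}\label{eq:calm}
 |\mathcal P_{x\to x^*}\grad\ell(x,z)-\zeta(z)-A(z)v|\le W(z)|v|.
\end{equation}
The operator $\mathsf H=\pi A$ has least eigenvalue $\lambda_*>0$, and
$\pi W\le\lambda_*/8$.
\end{assumption}

Define the influence function, the curvature envelope and the identification gap by
\[
 Y=\mathsf H^{-1}\zeta,\qquad K(z)=\|A(z)\|+W(z),\qquad
 \gamma_0=\inf_{x\notin U}\{f(x)-f(x^*)\}>0.
\]
Since $|\zeta|\le G$, dominated convergence gives $\pi Y=0$.

These assumptions contain those of \citet{chq}. Their Hessians are $K_3$-Lipschitz
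on a ball of radius $r$ with $K_3r\le\lambda_*/2$. Integration along radial
geodesics gives \eqref{eq:calm} on their localization ball of radius $r/2$, with
$A=\Hess\ell(x^*,\cdot)$ and $W=K_3r/4$.

As an unbounded example, take the principal-subspace loss $-|\mathbf X^\top z|^2$
on a Grassmann manifold. Its derivatives up to order three are bounded by multiples
of $|z|^2$. An eigengap and $\pi|z|^2<\infty$ therefore give
Assumptions~\ref{ass:global} and~\ref{ass:local} on a small enough ball, without
clipping.

\subsection{Computed estimators}

An exact SAA estimator $\wh x_N$ is a measurable global minimizer of $L_N$. For
computed solutions we keep the two criteria of \citet{chq}.

\begin{definition}
A point $x$ is $\eps$-approximate if $L_N(x)\le\min L_N+\eps$. A point $x\in U$ is
$\eps$-stationary if $|\grad L_N(x)|\le\eps$.
\end{definition}

\subsection{Rare states and error radii}

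Throughout, $n\ge2$, $0<\delta\le1/e$ and $t=\log(1/\delta)$. For an integrable
$R\ge0$, let $R^*(u)=\inf\{s\ge0:\pi(R>s)\le u\}$. A \emph{rare set} for $R$ is a set
of probability $1/n$ such that $R\ge R^*(1/n)$ on it and $R\le R^*(1/n)$ off it. Fix
a rare set $\cR$ for $|Y|$, and put
\[
 M=|Y|^*(1/n),\qquad \Sigma_N=\pi(Y\otimes Y\,\one_{\cR^c}),\qquad
 \beta_N=\pi(Y\one_\cR).
\]
For a positive semidefinite operator $\Sigma$, write
$\cG(\Sigma)=\sqrt{\tr\Sigma}+\sqrt{2t\|\Sigma\|}$. This is the usual bound on the
$(1-\delta)$-quantile of the norm of a centered Gaussian vector with covariance
$\Sigma$.

\begin{definition}\label{def:radius}
A \emph{word} is a finite sequence $\bz=(z_1,\dots,z_l)$ in $\cR$, possibly empty,
and $Y(\bz)=\sum_iY(z_i)$. A \emph{price} is a measurable
$\phi:\cR\to[0,\infty)$ with $\int_\cR\phi\,d\pi\le1$. The \emph{cost} of $\bz$ is
$\sum_ie^{\theta(i-1)}\phi(z_i)$, and $\bz$ is \emph{affordable} if its cost is at
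most $N/\delta$. The excursion radius and the error radius are
\[
 \fx=\frac1N\inf_{\phi}\ \sup_{\bz\text{ affordable}}|Y(\bz)|,
 \qquad
 \fq(\delta)=\frac{\cG(\Sigma_N)}{\sqrt n}+|\beta_N|+\fx .
\]
\end{definition}

Localization is expressed through two scalar quantities. For an integrable $R\ge0$
and $k\ge0$, set
\[
 \ft(R)=\int_0^{1/n}\frac{R^*(u)}{\delta+nu}\,du,\qquad
 \mathfrak e_N(R,k)=\|R\wedge R^*(1/n)\|_2\sqrt{\frac{k+t}{n}}+\ft(R).
\]
With the universal constant $C_1$ of Lemma~\ref{lem:uniform}, the objective and
curvature radii are
\[
 \fD(\delta)=C_1D\,\mathfrak e_N(G,\cJ^2/D^2),\qquad
 h_N(\delta)=C_1\mathfrak e_N(K,\log m).
\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Estimation error under arbitrary tails}

The trajectory must first be long enough to identify the basin of $x^*$ and its
curvature. We say that it is \emph{localizing at level $\delta$} if
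\begin{equation}\label{eq:entrance}
 h_N(\delta)\le\lambda_*/8\qquad\text{and}\qquad\fD(\delta)<\gamma_0.
\end{equation}
This condition is deterministic and is the same for all kernels in $\fK$. For fixed
$\delta$ it holds for all large $N$. Indeed, $\int_0^{1/n}R^*\to0$ for integrable
$R$, and $\|R\wedge R^*(1/n)\|_2^2/n\le\|R\|_1\int_0^{1/n}R^*$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:global}--\ref{ass:local} and \eqref{eq:entrance}, the
following statements hold simultaneously with probability at least $1-17\delta$.
Every $\eps$-approximate point $\wt x$ with $\fD(\delta)+\eps<\gamma_0$ lies in $U$,
and
\[
 d(\wt x,x^*)\le C\fq(\delta)+2\sqrt{\eps/\lambda_*}.
\]
Every $\eps$-stationary point $\wt x\in U$ satisfies
$d(\wt x,x^*)\le C\fq(\delta)+2\eps/\lambda_*$. In particular,
$d(\wh x_N,x^*)\le C\fq(\delta)$.
\end{theorem}

The excursion radius can be estimated from the quantile function of $|Y|$.

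\begin{proposition}\label{prop:evaluate}
We have
\[
 \max\left\{\frac{Mt}{2n},\
 \frac1{3\sqrt m}\int_{\delta/N}^{1/n}\frac{|Y|^*(u)}{\delta+nu}\,du\right\}
 \le\fx\le2\ft(|Y|),
\]
and $\fq(\delta)\le\cG(\Sigma_N)/\sqrt n+4\ft(|Y|)$.
\end{proposition}

The two integrals differ only on $u<\delta/N$. That range describes states which the
trajectory meets with probability at most $\delta$. Direct integration and
H\"older's inequality give, for $1<p<\infty$,
\begin{equation}\label{eq:tails}
 \ft(R)\le\frac{2t\|R\|_\infty}{n},\qquad
 \ft(R)\le\frac{p}{n^{1-1/p}\delta^{1/p}}\Bigl(\int_0^{1/n}(R^*)^p\Bigr)^{1/p}.
\end{equation}
Thus, with $p>2$ moments, the factor $\delta^{-1/p}$ multiplies only a term of
smaller order than $n^{-1/2}$.

Now suppose the boundedness assumptions of \citet{chq} hold and $t\le n$. With
$\Sigma=\pi(Y\otimes Y)$, we get
\[
 \fq(\delta)\le\frac{\cG(\Sigma)}{\sqrt n}+\frac{8K_1t}{\lambda_*n}
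 \le\frac{CK_1}{\lambda_*}\sqrt{\frac tn},
\]
and also
\[
 h_N(\delta)\le CK_2\sqrt{\frac{\log m+t}{n}},\qquad
 \fD(\delta)\le\frac{CG(\cJ+D\sqrt t)}{\sqrt n}.
\]
Up to universal constants, Theorem~\ref{thm:upper} therefore contains their
Theorem~3.1. It removes $m$ from the error in \eqref{eq:old} and replaces $m$ by
$\log m$ in the sample-size condition. For bounded losses on finite chains, these
two gains also follow from \citet{nrr} and \citet{nsw}. The main new content is the
dependence on the whole law of $Y$, which the next theorem shows to be sharp.

Stationarity can be relaxed by the usual change of measure \citep{fjs}. If $\xi_1$
has density $\psi\in L^q(\pi)$ with $q>1$, H\"older's inequality shows that the
conclusions of Theorem~\ref{thm:upper} fail with probability at most
$\|\psi\|_q(17\delta)^{1-1/q}$.

\subsection{A matching lower bound for every loss and marginal law}

We now fix the manifold, the loss and $\pi$, and choose only the transition kernel.

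\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let
Assumptions~\ref{ass:global} and~\ref{ass:local} hold, let $\lambda\ge1/2$ and
$t\le n/256$, and suppose the trajectory is localizing at level $c\delta$. Then, for
the stationary chain of some kernel in $\fK$,
\[
 \Pbb\{d(\wh x_N,x^*)\ge c\,\fq(\delta)\}\ge c\delta .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case error quantile
of SAA up to universal factors in the radius and in $\delta$. In this range, no
bound that uses only the loss, the marginal law and the contraction can improve on
$\fq$ by more than such factors.

The lower bound cannot be proved with the refresh kernel
$\lambda I+(1-\lambda)\Pi$ alone, even for bounded losses in dimension one.

\begin{proposition}\label{prop:refresh}
Let $\lambda\ge1/2$ and $2\le t\le n/256$. There are a law $\pi$ and a bounded
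quadratic loss on $[-1,1]$ such that some kernel in $\fK$ gives
\[
 \Pbb\{d(\wh x_N,x^*)\ge cn^{-1}\log\log(1/\delta)\}\ge c\delta,
\]
whereas the refresh kernel gives $\Pbb\{d(\wh x_N,x^*)>a/n\}\le C\delta e^{-a/8}$
for all $a\ge8$.
\end{proposition}

\subsection{Long-run covariance, risk, and limiting distribution}

A particular chain may be much more favorable than the worst one in its class. If
$\zeta\in L^2(\pi)$, then $\mathsf S_N=\Cov(\sqrt N\,\bar\zeta)$ converges to the
long-run score covariance $\mathsf S$. Put
$\mathsf V_N=\mathsf H^{-1}\mathsf S_N\mathsf H^{-1}$ and
$\mathsf V_*=\mathsf H^{-1}\mathsf S\mathsf H^{-1}$. The proof of
Theorem~\ref{thm:upper} also gives a bound led by this covariance.

\begin{corollary}\label{cor:longrun}
In the setting of Theorem~\ref{thm:upper}, suppose $Y\in L^p(\pi)$ with
$2\le p<\infty$, and put $\kappa_N=\{h_N(\delta)+\pi W\}/\lambda_*\le1/4$. For each
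$\eta\in(0,1]$, with probability at least $1-17\delta$,
\[
 (1-\kappa_N)\,d(\wh x_N,x^*)\le\frac{\cG(\mathsf V_N)}{\sqrt N}
 +C\eta\frac{\cG(\Sigma_N)}{\sqrt n}
 +\frac{Cp\,\|Y\one_\cR\|_p}{\eta^5\,n^{1-1/p}\,\delta^{1/p}} .
\]
\end{corollary}

For a $C^2$ loss whose Hessian has an integrable envelope near $x^*$, one can make
$\pi W$ arbitrarily small by shrinking $U$.

The last result extends Theorem~3.2 of \citet{chq} in three ways. The loss may be
unbounded, it need be differentiable only once and only at $x^*$, and the
expectation expansions cover computed solutions. We set $\Log=\Exp^{-1}$ on a fixed
normal ball about $x^*$ and $\Log=0$ elsewhere.

\begin{theorem}\label{thm:risk}
Fix a model satisfying Assumptions~\ref{ass:global} and~\ref{ass:chain} with
$G\in L^2(\pi)$. Suppose that $\ell(\cdot,z)$ is differentiable at $x^*$ for
$\pi$-almost every $z$, and that
$f(\Exp v)=f(x^*)+\frac12\inner{v}{\mathsf Hv}+o(|v|^2)$ with $\mathsf H\succ0$. Let
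$\wt x_N$ be measurable and $\eps_N$-approximate, with $\E\eps_N=o(1/N)$. Then
\[
 N\,\E|\Log\wt x_N+\mathsf H^{-1}\bar\zeta|^2\to0,\qquad
 \sqrt N\Log\wt x_N\xrightarrow{d}\mathrm N(0,\mathsf V_*),
\]
and
\[
 N\,\E d(\wt x_N,x^*)^2\to\tr\mathsf V_*,\qquad
 N\,\E\{f(\wt x_N)-f(x^*)\}\to\tfrac12\tr(\mathsf H^{-1}\mathsf S).
\]
\end{theorem}

For principal subspaces with an eigengap, four moments of the observations suffice.

\section{Discussion}\label{sec:discussion}

For ordinary states, the worst effect of dependence is to replace $N$ by $N/\tau$.
Rare states behave differently: a chain can pass through many levels of rarity in
one excursion, and their contributions add. The excursion radius measures this
effect, and with the Gaussian and bias terms it accounts for the whole worst-case
error of SAA.

Several questions remain. Theorem~\ref{thm:lower} concerns SAA and does not exclude
lighter tails for a robust estimator. We have not shown that \eqref{eq:entrance} is
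necessary for each model, and its global part still involves the entropy of $\M$.
For $\lambda<1/2$ we prove only the upper bound. Finally, our least favorable chains
are in general not reversible, and we have not examined whether reversible chains
attain the same radius.

\appendix
\section*{Supplementary Material}

\section{Supporting results for estimation}\label{app:upper}

\subsection{Exponential moments and occupation times}

Summing covariances gives
\begin{equation}\label{eq:var}
 \Var(\sqrt N\,\bar h)\le\tau\|h\|_2^2,\qquad h\in L^2(\pi).
\end{equation}
Let $N_B=\sum_{i\le N}\one_B(\xi_i)$ and
$F(k)=\sum_{i=1}^ke^{\theta(i-1)}=(e^{\theta k}-1)/(e^\theta-1)$. We often use
$1/(2\tau)\le e^\theta-1\le1/\tau$. The next lemma follows the transfer-operator
method of \citet{lez} and \citet{jsf}. A related recursion appears in \citet{hl}.

\begin{lemma}\label{lem:mgf}
\textup{(a)} If $\pi h=0$ and $|h|\le b\le\theta$, then
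\[
 \log\E e^{N\bar h}\le\tfrac12\Var(N\bar h)+CN\tau^2b\|h\|_2^2.
\]
\textup{(b)} If $\pi(B)\le1/n$, then $\E F(N_B)\le3N\pi(B)$.
\end{lemma}

\begin{proof}
Take any $h$ with $|h|\le b\le\theta$, and put $\sigma=\|h\|_2$ and
$Q=\mathsf P-\Pi$. Starting from $g_0=0$, define
\[
 \varrho_k=\pi\{e^h(1+g_k)\},\qquad 1+g_{k+1}=\mathsf P\{e^h(1+g_k)\}/\varrho_k.
\]
Each $1+g_k$ is a probability density, so $e^{-b}\le\varrho_k\le e^b$. The Markov
property gives $\E e^{N\bar h}=\prod_{k=0}^{N-1}\varrho_k$. Moreover,
\begin{equation}\label{eq:recursion}
 g_{k+1}=Q(e^h-1+e^hg_k)/\varrho_k,\qquad
 \varrho_k-1=\pi(e^h-1)+\pi\{(e^h-1)g_k\}.
\end{equation}
From $e^{-1/\tau}\ge1-1/\tau=2\lambda/(1+\lambda)$ we get
$\lambda e^{2b}\le(1+\lambda)/2$. Hence
$\|g_{k+1}\|_2\le\frac{1+\lambda}2(\sigma+\|g_k\|_2)$, and by induction
$\|g_k\|_2\le\tau\sigma$.

For (b), take $h=\theta\one_B$. Then \eqref{eq:recursion} and Cauchy--Schwarz give
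$\varrho_k-1\le\frac32(e^\theta-1)\pi(B)$. Thus $\E e^{\theta N_B}\le e^x$, where
$x=\frac32N(e^\theta-1)\pi(B)\le\frac32(e^{1/2}-1)<1$. Now use $e^x-1\le2x$.

For (a), put $g_k^0=\sum_{j=1}^kQ^jh$, so that $g^0_{k+1}=Q(h+g_k^0)$. We have
$|(e^h-1)/\varrho_k-h|\le Cb|h|$ and $|e^h/\varrho_k-1|\le Cb$. Therefore
\[
 \|g_{k+1}-g_{k+1}^0\|_2\le\lambda(\|g_k-g_k^0\|_2+Cb\tau\sigma),
\]
and so $\|g_k-g_k^0\|_2\le Cb\tau^2\sigma$. By \eqref{eq:recursion},
$\log\varrho_k\le\sigma^2/2+\pi(hg_k^0)+Cb\tau^2\sigma^2$. The first two terms sum
over $0\le k<N$ to $\frac12\Var(N\bar h)$.
\end{proof}

Part (a), \eqref{eq:var} and Chernoff's bound give the known Bernstein inequality.
If $|h|\le b$, $\|h\|_2\le\sigma$ and $u\ge1$, then with probability at least
$1-e^{-u}$,
\begin{equation}\label{eq:bern}
 |\bar h-\pi h|\le C\bigl(\sigma\sqrt{u/n}+bu/n\bigr).
\end{equation}
We also use the Markov matrix Bernstein inequality of \citet{nsw} in the following
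form. Under Assumption~\ref{ass:chain}, let $h$ take values in the symmetric
$m\times m$ matrices, with $\|h(z)\|\le b$ and $\int\|h\|^2d\pi\le\sigma^2$. For
$u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:matrix}
 \|\bar h-\pi h\|\le C\bigl\{\sigma\sqrt{(u+\log m)/n}+b(u+\log m)/n\bigr\}.
\end{equation}

\subsection{Bounded vectors}

We pass from scalars to vectors by the Gaussian smoothing argument of \citet{cg}.

\begin{lemma}\label{lem:vector}
Let $X$ be vector-valued with $\pi X=0$ and $|X|\le B$. Put $\Sigma=\pi(X\otimes X)$
and $V=\Cov(\sqrt N\bar X)$. For $\eta\in(0,1]$, with probability at least
$1-2\delta$,
\[
 |\bar X|\le\cG(V)/\sqrt N+C\eta\,\cG(\Sigma)/\sqrt n+C\eta^{-5}Bt/n.
\]
\end{lemma}

\begin{proof}
Assume $B>0$. Set $g=\cG(\Sigma)/\sqrt n+16\eta^{-6}Bt/n$ and
\begin{gather*}
 a=\sqrt{\tr V/N}+\eta g,\qquad b=\sqrt{2t\|V\|/N}+\eta g,\\
 s=\frac{2t}{Nb},\qquad \alpha=sNa,\qquad \Lambda=\frac{\eta^3ng}{8t}.
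\end{gather*}
By \eqref{eq:var}, $V\preceq\tau\Sigma$, so $a,b\in[\eta g,2g]$. It follows that
\[
 \alpha\ge t\eta,\qquad \Lambda\ge2B\eta^{-3},\qquad \tau s\Lambda\le\eta^2/4.
\]
For a vector $w$, let $h_w$ be $\inner wX$ clipped to $[-\Lambda,\Lambda]$, and put
$r_w=\inner wX-h_w$. For a unit vector $e$, let $\E_w$ denote integration over
$w\sim\mathrm N(e,\alpha^{-1}I)$. Since $|r_w|\le(|\inner{w-e}X|-\Lambda/2)_+$, the
Gaussian fourth moment gives, pointwise on $\Xi$,
\begin{equation}\label{eq:clip}
 \E_w|r_w|^j\le CB^2|X|^2\alpha^{-2}\Lambda^{j-4},\qquad j=1,2.
\end{equation}
The choice of parameters and \eqref{eq:clip} yield
\[
 \tau s\,\E_w\inner w{\Sigma w}\le\frac{2t\|\Sigma\|}{nb}+\frac{\tr\Sigma}{na}
 \le\frac g\eta,\qquad
 \tau s\,\E_w\|r_w\|_2^2\le\frac{CB^2}{\alpha\Lambda^2}\frac{\tr\Sigma}{na}
 \le C\eta^4g.
\]
By \eqref{eq:var} and $|r_w|\le|\inner wX|$,
\[
 \Var(\sqrt N\bar h_w)\le\inner w{Vw}+3\tau\|r_w\|_2\inner w{\Sigma w}^{1/2}.
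\]
Let $\psi(w)=\log\E\exp\{sN(\bar h_w-\pi h_w)\}$. Lemma~\ref{lem:mgf}(a) applies
because $2s\Lambda\le\theta$. With Cauchy--Schwarz it gives
\[
 \frac{\E_w\psi(w)}{sN}\le\frac s2\Bigl(\|V\|+\frac{\tr V}\alpha\Bigr)
 +C\eta^{3/2}g+C\tau s\Lambda\frac g\eta\le\frac{a+b}2+C\eta g.
\]

By Markov's inequality, with probability at least $1-\delta$, the integral of
$\exp\{sN(\bar h_w-\pi h_w)-\psi(w)\}$ against $\mathrm N(0,\alpha^{-1}I)$ is at
most $e^t$. The relative entropy of $\mathrm N(e,\alpha^{-1}I)$ with respect to this
law is $\alpha/2$. On that event, Jensen's inequality gives, for all unit $e$,
\[
 \E_w(\bar h_w-\pi h_w)\le\frac{\E_w\psi(w)+t+\alpha/2}{sN}\le a+b+C\eta g.
\]
By \eqref{eq:bern}, $\overline{|X|^2}\le C(\tr\Sigma+B^2t/n)\le Cng^2$ with
probability at least $1-\delta$. Then \eqref{eq:clip} gives
$\E_w|\bar r_w-\pi r_w|\le CB^2ng^2\alpha^{-2}\Lambda^{-3}\le C\eta g$. Adding the
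last two bounds yields $\inner e{\bar X}\le a+b+C\eta g$ for every unit $e$.
\end{proof}

\subsection{Visits to rare states}

\begin{lemma}\label{lem:rare}
$\Pbb\{|\overline{Y\one_\cR}|>\fx\}\le3\delta$.
\end{lemma}

\begin{proof}
Fix a price $\phi$, and list the observations that fall in $\cR$ in decreasing order
of $\phi$. This word has cost $\int_0^\infty F(N_{\{z\in\cR:\phi(z)>s\}})\,ds$. By
Lemma~\ref{lem:mgf}(b), its expected cost is at most $3N$. It is therefore
affordable with probability at least $1-3\delta$. Let $\phi$ run through a
minimizing sequence in Definition~\ref{def:radius}.
\end{proof}

Since $\delta+nu\le2$ on $(0,1/n)$ and $R^*$ is nonincreasing,
\begin{equation}\label{eq:basic}
 \int_0^{1/n}R^*(u)\,du\le2\ft(R),\qquad R^*(1/n)\,t/n\le\ft(R).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:evaluate}]
\emph{Upper bound.} Put $y(s)=n\pi(\cR\cap\{|Y|>s\})/\delta$ and
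$Z=\int_0^\infty y/(1+y)\,ds<\infty$. If $Z=0$, a large price on the null set
$\cR\cap\{Y\ne0\}$ shows that $\fx=0$. Otherwise use the price
\[
 \phi(z)=\frac n{\delta Z}\int_0^{|Y(z)|}\frac{ds}{1+y(s)}.
\]
For an affordable word, let $k(s)$ count the letters with $|Y(z_i)|>s$. The weights
$e^{\theta(i-1)}$ of these letters sum to at least $F(k(s))$. Hence
$\int_0^\infty F(k)/(1+y)\,ds\le\tau Z$. By concavity of the logarithm,
\begin{equation}\label{eq:invert}
 \frac k{2\tau}\le\log\{1+F(k)/\tau\}\le\log(1+y)+\frac{F(k)/\tau-y}{1+y}.
\end{equation}
The last fraction has nonpositive integral in $s$. By Fubini's theorem,
\[
 \sum_i|Y(z_i)|=\int_0^\infty k(s)\,ds\le2\tau\int_0^\infty\log\{1+y(s)\}\,ds
 =2N\ft(|Y|).
\]
Together with \eqref{eq:basic}, this also gives the bound on $\fq$.

\emph{Lower bounds.} Fix any price. Let $l\ge1$ be the largest integer with
$F(l)\le\tau/\delta$. Since $F(k)\le2\tau(e^{\theta k}-1)$,
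\[
 2l\ge l+1\ge2\tau\log\{1+1/(2\delta)\}\ge\tau t.
\]
Some $z\in\cR$ has $\phi(z)\le n$. Repeating it $l$ times gives an affordable word,
so $\fx\ge Mt/(2n)$.

Next put $u_i=\delta F(i)/N$, so that $u_1=\delta/N$ and $u_l\le1/n<u_{l+1}$. Choose
disjoint sets $I_1,\dots,I_l\subset\cR$ with $\pi(I_i)=u_i-u_{i-1}$ and
$|Y|\ge|Y|^*(u_i)$ on $I_i$. If $z_i$ is drawn from $\pi(\cdot\mid I_i)$, the
expected cost is at most $N/\delta$. Some such word is therefore affordable, and so
are all its subwords. A uniform random unit vector $e$ satisfies
$\E\inner ev_+\ge|v|/(3\sqrt m)$ for every $v$. For some $e$, the letters with
$\inner e{Y(z_i)}>0$ thus form a subword $\bz$ with
$|Y(\bz)|\ge\sum_{i\le l}|Y|^*(u_i)/(3\sqrt m)$. Finally,
$u_{i+1}-u_i\le(\delta+nu_i)/N$, which gives
\[
 \frac1N\sum_{i\le l}|Y|^*(u_i)\ge
 \int_{\delta/N}^{1/n}\frac{|Y|^*(u)}{\delta+nu}\,du.\qedhere
\]
\end{proof}

\subsection{Uniform concentration}

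Write $\Delta h=\bar h-\pi h$ and $Z_N(x)=\Delta\{\ell(x,\cdot)-\ell(x^*,\cdot)\}$.

\begin{lemma}\label{lem:uniform}
For a universal $C_1$, with probability at least $1-12\delta$,
\[
 \sup_{x\in\M}|Z_N(x)|\le\fD(\delta),\qquad
 \|\bar A-\mathsf H\|+|\bar W-\pi W|\le h_N(\delta).
\]
\end{lemma}

\begin{proof}
Let $R\ge0$ be integrable with rare set $\cR'$, and put
$\sigma=\|R\wedge R^*(1/n)\|_2$. The proofs of Lemma~\ref{lem:rare} and
Proposition~\ref{prop:evaluate} do not use centering, so they apply to $R$. With
\eqref{eq:basic}, they show that with probability at least $1-3\delta$,
\begin{equation}\label{eq:rarepart}
 \overline{R\one_{\cR'}}+\pi(R\one_{\cR'})\le4\ft(R).
\end{equation}
This bounds the norm of $\Delta(h\one_{\cR'})$ for all $h$ dominated by $R$ at once.

Now take at most $e^k$ real functions dominated by $R$. For $u\ge1$, we claim that
with probability at least $1-2e^{-u}$ each of them satisfies
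\begin{equation}\label{eq:bulkpart}
 |\Delta(h\one_{\Xi\setminus\cR'})|\le
 C\bigl\{\sigma\sqrt{(k+u)/n}+R^*(1/n)\,u/n\bigr\}.
\end{equation}
We may assume $\sigma>0$. Put $b=\sigma\sqrt{n/(k+u)}$. On $\{R\le b\}$, apply
\eqref{eq:bern} with $k+u$ in place of $u$ and take a union bound. The remaining
part is at most $\bar R_1+\pi R_1$, where $R_1=R\one_{\{R>b\}\setminus\cR'}$. Since
$\pi R_1\le\sigma^2/b$, one more application of \eqref{eq:bern} proves the claim. By
\eqref{eq:matrix}, the same argument covers one symmetric matrix function, with
$k=\log m$.

Apply these bounds to $A$ and $W$, with $R=K$ and $u=t$. In view of
\eqref{eq:basic}, this proves the second assertion outside an event of probability
$7\delta$.

For the first assertion take $R=G$ and minimal $D2^{-j}$-nets of $\M$, starting from
$\{x^*\}$ at $j=0$. Link each point of net $j$ to a nearest point of net $j-1$. The
corresponding loss increments are dominated by $D2^{1-j}G$. Apply
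\eqref{eq:bulkpart} with $k=\log\mathcal N(D2^{-j})$ and $u=t+j$, and sum over
$j\ge1$. Outside an event of probability $2\delta$, the contribution of
$\Xi\setminus\cR'$ to $|Z_N|$ is at most
\[
 C\bigl\{\sigma(\cJ+D\sqrt t)/\sqrt n+DG^*(1/n)\,t/n\bigr\}
\]
on all the nets, and by continuity on $\M$. By \eqref{eq:rarepart}, the contribution
of $\cR'$ is at most $4D\ft(G)$ outside an event of probability $3\delta$.
\end{proof}

\subsection{Local bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $X=Y\one_{\cR^c}+\beta_N$ is centered, is bounded by $2M$, and has
covariance at most $\Sigma_N$. Also
\begin{equation}\label{eq:split}
 \bar Y=\bar X+\overline{Y\one_\cR}-\beta_N.
\end{equation}
Lemma~\ref{lem:vector} with $\eta=1$, \eqref{eq:var}, Lemma~\ref{lem:rare}, and the
inequality $Mt/n\le2\fx$ give $|\bar Y|\le C\fq(\delta)$ with probability at least
$1-5\delta$. It remains to compare the estimators with $\bar Y$ on the event of
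Lemma~\ref{lem:uniform}.

For $x=\Exp v\in U$, put $\Gamma(v)=\mathcal P_{x\to x^*}\grad L_N(x)$. With
$\kappa_N=\{h_N(\delta)+\pi W\}/\lambda_*\le1/4$, averaging \eqref{eq:calm} gives
\begin{equation}\label{eq:gamma}
 |\Gamma(v)-\mathsf H(\bar Y+v)|\le\kappa_N\lambda_*|v|.
\end{equation}
An $\eps$-stationary point therefore satisfies
\begin{equation}\label{eq:twosided}
 |v+\bar Y|\le\kappa_N|v|+\eps/\lambda_*.
\end{equation}
Since $d(x,x^*)=|v|$, this proves the assertion for stationary points.

An $\eps$-approximate point satisfies
$f(\wt x)-f(x^*)\le\fD(\delta)+\eps<\gamma_0$, so $\wt x=\Exp v\in U$. If $|\bar Y|$
is at least the radius of $U$, then $|v|\le|\bar Y|$ and we are done. Otherwise
$\Exp(-\bar Y)\in U$. Geodesic velocities are parallel, so
$\frac d{ds}L_N(\Exp(sw))=\inner{\Gamma(sw)}w$. Integrating \eqref{eq:gamma} gives,
for every normal coordinate $w$ of a point of $U$,
\[
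 \bigl|L_N(\Exp w)-L_N(x^*)-\inner{\mathsf H\bar Y}w
 -\tfrac12\inner w{\mathsf Hw}\bigr|\le\lambda_*|w|^2/8.
\]
Comparing $w=v$ with $w=-\bar Y$, we obtain
$|v+\bar Y|^2\le2\eps/\lambda_*+(|v|^2+|\bar Y|^2)/4$. Thus
$\frac34|v|^2\le2|v||\bar Y|+2\eps/\lambda_*$, and
$|v|\le3|\bar Y|+2\sqrt{\eps/\lambda_*}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:longrun}]
On the event of Lemma~\ref{lem:uniform}, $\wh x_N$ lies in $U$ and is
$0$-stationary. Hence \eqref{eq:twosided} gives
$(1-\kappa_N)d(\wh x_N,x^*)\le|\bar Y|$. Apply Lemma~\ref{lem:vector} with the given
$\eta$, and Lemma~\ref{lem:rare}, to \eqref{eq:split}. For $V=\Cov(\sqrt N\bar X)$,
the triangle inequality in $L^2$ and \eqref{eq:var} give
\[
 \cG(V)\le\cG(\mathsf V_N)+3\sqrt{t\tau}\,\|Y\one_\cR\|_2.
\]
Here $\|Y\one_\cR\|_2\le n^{1/p-1/2}\|Y\one_\cR\|_p$ and $\sqrt t\le p\delta^{-1/p}$.
Each of $Mt/n$, $|\beta_N|$ and $\fx$ is at most $2\ft(|Y|)$, which is bounded in
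\eqref{eq:tails}.
\end{proof}

\subsection{Expected risk}

The local comparison below follows \citet[Theorem~5.23]{vdv}. Splitting at the rare
set supplies the equicontinuity and the uniform integrability.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
In this proof constants may depend on the model. Dominated convergence gives
$\pi\zeta=0$. Let $\cR'$ be a rare set for $G$. Write $Z_N=Z^\flat+Z^\sharp$ for the
contributions of $\Xi\setminus\cR'$ and $\cR'$. Then $|Z^\sharp(x)|\le T_Nd(x,x^*)$,
where $T_N=\overline{G\one_{\cR'}}+\pi(G\one_{\cR'})$. By \eqref{eq:var} and
Cauchy--Schwarz,
\[
 N\,\E T_N^2\le5\tau\|G\one_{\cR'}\|_2^2\to0.
\]
Each ball of radius $s$ in $\M$ has an $s2^{-j}$-net with at most $C2^{jm}$ points,
and $G^*(1/n)\le\sqrt n\|G\|_2$. Chain \eqref{eq:bulkpart} over these nets and
integrate the resulting exponential tail. This gives, for all $y\in\M$, $s>0$ and
$q\ge1$,
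\begin{equation}\label{eq:localchain}
 \Bigl\|\sup_{x:\,d(x,y)\le s}\sqrt N\,|Z^\flat(x)-Z^\flat(y)|\Bigr\|_{L^q(\Pbb)}
 \le C_qs.
\end{equation}
Take $y=x^*$ and sum over $s=2^j/\sqrt N$, $j\ge0$. It follows that
\[
 B_N=\sup_x\frac{N|Z^\flat(x)|}{\{1+\sqrt N\,d(x,x^*)\}^{3/2}}
\]
is bounded in every $L^q(\Pbb)$, $q<\infty$.

By compactness, uniqueness and the expansion of $f$, the difference $f(x)-f(x^*)$
lies between two positive multiples of $d(x,x^*)^2$ on $\M$. Hence
$r_N=\sqrt N\,d(\wt x_N,x^*)$ satisfies
\[
 cr_N^2\le N\eps_N+\sqrt N\,T_Nr_N+B_N(1+r_N)^{3/2}.
\]
Young's inequality gives $r_N^2\le C(1+N\eps_N+NT_N^2+B_N^4)$. Thus $r_N^2$ and
$N\{f(\wt x_N)-f(x^*)\}$ are uniformly integrable. So is $N|\bar\zeta|^2$, by the
same splitting and \eqref{eq:bern}.

For fixed $v$, the function
$\sqrt N\{\ell(\Exp(v/\sqrt N),\cdot)-\ell(x^*,\cdot)\}-\inner\zeta v$ tends to zero
in $L^2(\pi)$ by dominated convergence. By \eqref{eq:var},
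\[
 NZ_N(\Exp(v/\sqrt N))-\sqrt N\inner{\bar\zeta}v\to0\quad\text{in probability}.
\]
This convergence is uniform on bounded sets. To see this, cover such a set by
$C\eta^{-m}$ balls of radius $\eta$. By \eqref{eq:localchain} with $q=2m$, the
largest oscillation of $NZ^\flat$ over these balls has $L^q$ norm at most
$C\sqrt\eta$. The term $NZ^\sharp$ tends to zero uniformly in probability, and the
linear term oscillates by $\eta\,O_\Pbb(1)$. Consequently, uniformly on bounded sets,
\[
 N\{L_N(\Exp(v/\sqrt N))-L_N(x^*)\}
 =\sqrt N\inner{\bar\zeta}v+\tfrac12\inner v{\mathsf Hv}+o_\Pbb(1).
\]
Evaluate this at the tight sequences $v_N=\sqrt N\Log\wt x_N$ and
$v_N^0=-\sqrt N\,\mathsf H^{-1}\bar\zeta$. We obtain
$\frac12\inner{v_N-v_N^0}{\mathsf H(v_N-v_N^0)}\le N\eps_N+o_\Pbb(1)$. Hence
$v_N-v_N^0\to0$ in probability, and in $L^2$ by uniform integrability.

Uniform integrability also gives the two risk limits, because
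$\Cov(v_N^0)\to\mathsf V_*$. Finally, the chain is ergodic and
$\zeta=(I-\mathsf P)\sum_{j\ge0}\mathsf P^j\zeta$ in $L^2(\pi)$. The central limit
theorem of \citet{gl}, which holds for functions in the range of $I-\mathsf P$ along
a stationary ergodic chain, gives the limiting distribution.
\end{proof}

\section{Lower-bound constructions}\label{app:lower}

Throughout this appendix $\lambda\ge1/2$, so $\tau\ge3$, and $1\le t\le n/256$. We
prove the following statement about averages.

\begin{proposition}\label{prop:linear}
For every integrable $Y:\Xi\to\mathbb R^m$ with $\pi Y=0$, some kernel in $\fK$
gives $\Pbb\{|\bar Y|\ge c_0\fq(\delta)\}\ge c_0\delta$, where $c_0>0$ is universal.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take this kernel and $c=c_0/13$. The event of Lemma~\ref{lem:uniform} at level
$c\delta$ fails with probability at most $12c\delta$. On that event,
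\eqref{eq:twosided} gives $d(\wh x_N,x^*)\ge\frac45|\bar Y|$.
\end{proof}

We construct one kernel for each of the three terms of $\fq$.

\subsection{The excursion kernel}

\begin{lemma}\label{lem:excursion}
Some kernel in $\fK$ gives $\Pbb\{|\bar Y|\ge\fx/960\}\ge\delta/3600$.
\end{lemma}

The first step converts prices into a distribution on words. It is analogous to the
duality between fractional covers and spread measures in \citet{tal}. The last step
uses the following inequality of \citet{ms}: partial sums $S_k$ of i.i.d.\ random
vectors satisfy
\begin{equation}\label{eq:ms}
 \Pbb(|S_k|>10y)\le3\,\Pbb(|S_N|>y),\qquad k\le N,\ y>0.
\end{equation}

\begin{proof}
Assume $\fx>0$, and put $x=N\fx/2$ and $\rho=\lambda^{-2}$. Since $\tau\ge3$,
\[
 \log\rho\le\frac4{\tau-1}\le12\theta,\qquad
 \rho-1=\frac{4\tau}{(\tau-1)^2}\le\frac9\tau.
\]

\emph{Step 1: duality.} Partition $\cR$ into finitely many sets $B_0,\dots,B_k$ such
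that $\pi(B_0)\le\delta/(4N)$ and, for $j\ge1$, $\pi(B_j)>0$ and $Y(B_j)$ has
diameter at most $x/(24N)$. Consider strings $\bj=(j_1,\dots,j_l)$ in
$\{1,\dots,k\}$ of length $1\le l=l(\bj)\le N/2$. Call $\bj$ \emph{heavy} if
$|Y(\bz)|\ge x/24$ whenever $z_i\in B_{j_i}$ for all $i$. Define
$a_j(\bj)=\sum_i\rho^{i-1}\one\{j_i=j\}$.

For a probability vector $(p_1,\dots,p_k)$, the function
\[
 \phi=\frac13\Bigl\{n+\frac{4N}\delta\one_{B_0}
 +\sum_{j=1}^k\frac{p_j}{\pi(B_j)}\one_{B_j}\Bigr\}
\]
is a price. Hence some affordable word has $|Y(\bz)|>x$. This word avoids $B_0$. Its
length $l$ satisfies $F(l)\le3\tau/\delta$, so \eqref{eq:invert} gives
$l\le2\tau\log(1+3/\delta)\le5\tau t\le N/2$.

Split the word into twelve subwords according to position modulo $12$. One of them
has a sum of norm greater than $x/12$, so its string of cells $\bj$ is heavy. Its
$i$th letter had weight at least $e^{12\theta(i-1)}\ge\rho^{i-1}$ in the original
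word. Therefore
\[
 \sum_jp_j\,a_j(\bj)/\pi(B_j)\le3N/\delta.
\]
There are finitely many heavy strings. By the minimax theorem for finite games, a
single mixture of them satisfies this inequality for all $p$. Rescaling it gives a
measure $\mu$ on heavy strings with
\begin{equation}\label{eq:packing}
 \sum_\bj\mu(\bj)=\frac\delta{300N},\qquad
 \sum_\bj\mu(\bj)a_j(\bj)\le\frac{\pi(B_j)}{100}\quad(1\le j\le k).
\end{equation}
We discard the strings of zero mass.

\emph{Step 2: the kernel.} By \eqref{eq:packing} and nonatomicity, there are disjoint
sets $E_{\bj,i}\subset B_{j_i}$ with $\pi(E_{\bj,i})=\mu(\bj)\rho^{i-1}$. Let $E_0$
be the complement of their union in $\Xi$, so $\pi(E_0)\ge1-1/(100n)$. Put
\[
 T=E_0\cup\bigcup_\bj E_{\bj,l(\bj)},\qquad O=\bigcup_\bj\bigcup_{i\ge2}E_{\bj,i},
 \qquad d\nu=\frac{1-\rho^{-1}\one_O}{\pi(T)}\,d\pi.
\]
Since $\pi(T^c)=\pi(O)/\rho$, the measure $\nu$ is a probability measure and
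$\pi(O^c)\le\pi(T)$. Define
\[
 \mathsf P(z,\cdot)=
 \begin{cases}
 \pi(\cdot\mid E_{\bj,i+1}),&z\in E_{\bj,i},\ i<l(\bj),\\
 \nu,&z\in T.
 \end{cases}
\]
Then $\pi\mathsf P=\rho^{-1}\one_O\,\pi+\pi(T)\nu=\pi$. If $\pi h=0$, then
$\nu h=\pi(h\one_{O^c})/\{\rho\,\pi(T)\}$. Jensen's inequality and Cauchy--Schwarz
give
\[
 \|\mathsf Ph\|_2^2\le\frac{\pi(h^2\one_O)}\rho
 +\frac{\{\pi(h\one_{O^c})\}^2}{\rho^2\pi(T)}
 \le\frac{\|h\|_2^2}\rho=\lambda^2\|h\|_2^2.
\]
Thus $\mathsf P\in\fK$.

\emph{Step 3: one excursion.} Summing a geometric series, we find
\[
 \pi(T)\{1-\nu(E_0)\}=\sum_\bj\mu(\bj)\rho^{l(\bj)-1}
 =\frac\delta{300N}+(\rho-1)\pi(T^c)\le\frac1{300N}+\frac9{100N}.
\]
Hence $1-\nu(E_0)\le1/(10N)$ and $\pi(E_0)\nu(E_0)^N\ge1/2$. In particular, the whole
trajectory stays in $E_0$ with probability at least $1/2$.

For a string $\bj$ and an integer $1\le s\le N/2$, consider the event that
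$\xi_{s+i}\in E_{\bj,i}$ for $1\le i\le l(\bj)$ and all other observations lie in
$E_0$. Its probability is
\[
 \pi(E_0)\,\nu(E_0)^{N-l(\bj)-1}\,\nu(E_{\bj,1})\ge\mu(\bj)/2.
\]
These events are disjoint, and their total probability is at least $\delta/1800$.
Given the sequence of cells visited, the observations in $E_0$ are i.i.d.\ with law
$\pi(\cdot\mid E_0)$. Let $S_1,S_2,\dots$ be the partial sums of $Y$ under this
i.i.d.\ law.

If $\Pbb(|S_N|>x/480)\ge1/6$, the trajectories that stay in $E_0$ give
$\Pbb(N|\bar Y|>x/480)\ge1/12$. Otherwise \eqref{eq:ms} gives
$\Pbb(|S_{N-l}|\le x/48)\ge1/2$ for every $l\le N/2$. A heavy string contributes a
vector of norm at least $x/24$, so $\Pbb(N|\bar Y|\ge x/48)\ge\delta/3600$.
\end{proof}

\subsection{The bias and Gaussian terms}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Write $g=\cG(\Sigma_N)/\sqrt n$.

\emph{Bias.} Consider the kernel that, with probability $\lambda$, draws from $\pi$
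conditioned on the current cell of $\{\cR,\cR^c\}$, and otherwise draws from $\pi$.
It belongs to $\fK$. Since $(1-\lambda)/n\le2/N$, the chain avoids $\cR$ with
probability at least $(1-1/n)(1-2/N)^N\ge c$. Given this event, the $Y(\xi_i)$ are
i.i.d., with mean $-\beta_N/(1-1/n)$ and mean squared norm at most $2\tr\Sigma_N$.
Chebyshev's inequality gives
\begin{equation}\label{eq:biaslower}
 \Pbb\{|\bar Y|\ge|\beta_N|-2g\}\ge c.
\end{equation}

\emph{Gaussian term.} Under the refresh kernel the trajectory consists of constant
runs. Their values $z_j$ are i.i.d.\ with law $\pi$ and independent of their lengths.
The lengths are geometric with mean at most $\tau$, and each is smaller than $\tau/6$
with probability at most $(1-\lambda)\tau/6\le1/3$. Apply Markov's inequality twice.
With probability at least $1-\frac18-\frac23>\frac15$, the first $\lfloor n/8\rfloor$
runs end by time $N$, and at least half of them have length at least $\tau/6$. There
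are then at least $J=\lceil n/32\rceil$ such runs.

Take independent copies $z_j'$ and put
$X_j=\{Y(z_j)-Y(z_j')\}\one\{z_j,z_j'\notin\cR\}$. Condition on the run lengths and
symmetrize. The contraction principle \citep[Theorem~4.4]{lt} states that multiplying
the terms of a Rademacher sum by numbers in $[-1,1]$ at most doubles the tail
probabilities of its norm. Applied conditionally on the unordered pairs
$\{z_j,z_j'\}$, it gives
\begin{equation}\label{eq:symm}
 \Pbb\{|\bar Y|\ge y/(12n)\}\ge\tfrac1{20}\,\Pbb\{|X_1+\dots+X_J|\ge y\}.
\end{equation}
The $X_j$ are symmetric and bounded by $2M$, with covariance
$\Sigma'=2(1-1/n)\Sigma_N-2\beta_N\otimes\beta_N$.

A sum $S$ of such variables, with $v=\E|S|^2$, satisfies $\E|S|^4\le3v^2+4M^2v$.
Hence
\[
 \Pbb(|S|\ge\sqrt v/2-M)\ge1/8.
\]
This is the Paley--Zygmund inequality if $v\ge4M^2$, and it is trivial otherwise.
Apply it first to the whole sum, for which $v=J\tr\Sigma'$.

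Next project onto a top eigenvector of $\Sigma'$, and divide the $J$ terms into
$k=\lceil t/3\rceil\le J$ blocks, each of size at least $J/(2k)$. By symmetry, each
projected block sum is at least $\sqrt{J\|\Sigma'\|/(8k)}-M$ with probability at
least $1/16$. Thus $|X_1+\dots+X_J|\ge\sqrt{kJ\|\Sigma'\|/8}-kM$ with probability at
least $16^{-k}\ge\delta/16$.

Put $g'=\cG(\Sigma')/\sqrt n$. The better of these two bounds, \eqref{eq:symm}, and
$Mt/n\le2\fx$ give
\begin{equation}\label{eq:gausslower}
 \Pbb\{|\bar Y|\ge cg'-C\fx\}\ge c\delta.
\end{equation}

\emph{Conclusion.} Let $y$ be the largest of the thresholds in
Lemma~\ref{lem:excursion}, \eqref{eq:biaslower} and \eqref{eq:gausslower}. One of the
three kernels gives $\Pbb(|\bar Y|\ge y)\ge c\delta$. By the definition of $y$, we
have $\fx+g'\le Cy$ and $|\beta_N|\le y+2g$. Since
$\Sigma_N\preceq\Sigma'+2\beta_N\otimes\beta_N$,
\[
 g\le g'+4\sqrt{t/n}\,|\beta_N|\le g'+|\beta_N|/4.
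\]
These inequalities imply $\fq(\delta)=g+|\beta_N|+\fx\le Cy$.
\end{proof}

\subsection{Separation from the refresh kernel}

\begin{proof}[Proof of Proposition~\ref{prop:refresh}]
Let $\pi$ be uniform on $(0,1)\times\{-1,1\}$, and define
\[
 Y(u,s)=\frac{s\,\one\{u\le1/n\}}{\log(e+nu/\delta)},\qquad
 \ell(x,z)=\frac{x^2}2+xY(z).
\]
Then $x^*=0$, $\wh x_N=-\bar Y$ and $\cR=\{u\le1/n\}$. By
Proposition~\ref{prop:evaluate},
\[
 \fx\ge\frac1{3n}\int_1^{1/\delta}\frac{dy}{(e+y)\log(e+y)}\ge\frac{\log t}{6n}.
\]
The first assertion follows from Proposition~\ref{prop:linear}.

Under the refresh kernel, let $J$ be the number of fresh draws that fall in $\cR$. It
is a sum of independent Bernoulli variables with $\E J\le3$, so $\E J^2\le12$.
Condition on the refresh times and on which draws are rare. This determines $J$ and
$N_\cR$, and the $J$ rare values of $nu$ are independent and uniform on $(0,1)$.

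The event $|\bar Y|>a/n$ requires $N_\cR>a\tau$. It also requires
$\log(e+nu/\delta)<N_\cR/(a\tau)$ for at least one rare draw. For $a\ge8$, its
probability is therefore at most
\[
 \delta\,\E\bigl[Je^{N_\cR/(a\tau)}\one\{N_\cR>a\tau\}\bigr]
 \le\delta e^{-a/8}\,\E\bigl[Je^{\theta N_\cR/2}\bigr].
\]
Lemma~\ref{lem:mgf}(b) gives $\E e^{\theta N_\cR}\le4$, and Cauchy--Schwarz completes
the proof.
\end{proof}

\end{document}
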